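\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\e{\epsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\ii{\mathrm i}
\def\de{\,\mathrm d}

\title[Regular polygons and the Kohler-Jobin curve]{Regular polygons on the boundary of the Blaschke-Santal\'o diagram for torsion and principal frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the Blaschke-Santal\'o diagram of $(\lambda_1,T^{-1})$, among planar convex sets of unit area, detaches from the Kohler-Jobin curve. Its upper boundary passes through all regular polygons with sufficiently many sides, has a corner at each of them, and meets the curve with a contact of order $4/3$, whose constant we compute. These facts follow from the solution of a shape optimization problem: for $q$ slightly above the Kohler-Jobin exponent $1/2$, every convex minimizer of $\lambda_1T^q$ at fixed area is a regular polygon.
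\end{abstract}

\maketitle

\section{Introduction}

The Blaschke-Santal\'o diagram of two shape functionals is the set of pairs of values that they take on a class of shapes. Its boundary records the sharp inequalities between the two functionals, but the shapes on the boundary can seldom be identified.

In this paper the class is the family $\mathcal A$ of open convex subsets of $\R^2$ with unit area. The functionals are the \emph{first Dirichlet eigenvalue} and the \emph{torsional rigidity},
$$
\lambda_1(\Omega):=\min_{v\in H^1_0(\Omega)\setminus\{0\}}\frac{\int_\Omega|\nabla v|^2}{\int_\Omega v^2},\qquad
T(\Omega):=\max_{v\in H^1_0(\Omega)\setminus\{0\}}\frac{(\int_\Omega v)^2}{\int_\Omega|\nabla v|^2}.
$$
Lucardesi and Zucco \cite{LZ} studied the diagram and its upper boundary,
$$
\mathcal D:=\{(\lambda_1(\Omega),T(\Omega)^{-1}):\Omega\in\mathcal A\},\qquad L^+(x):=\max\{y:(x,y)\in\mathcal D\}.
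$$
Let $\B$ be the disk of unit area and $j$ the first zero of the Bessel function $J_0$. Bounded planar convex sets satisfy
\begin{align}
&\lambda_1(\Omega)|\Omega|\ge\pi j^2 &&\text{(Faber-Krahn)},\label{FK}\\
&\lambda_1(\Omega)^2T(\Omega)\ge\pi j^4/8 &&\text{(Kohler-Jobin \cite{KJ,Br})},\label{KJ}\\
&\lambda_1(\Omega)T(\Omega)\ge c|\Omega| &&\text{(reverse P\'olya \cite{BFNT})},\label{RP}
\end{align}
where $c>0$ is an absolute constant. Only disks give equality in \eqref{FK} and \eqref{KJ}. Thus $\mathcal D$ lies under the \emph{Kohler-Jobin curve} $y=c_\B x^2$, $c_\B:=8/(\pi j^4)$, and touches it only at the vertex $\mathbb V:=(\pi j^2,8\pi)$.

Nevertheless, $L^+$ is tangent to this curve at $\mathbb V$, a fact singled out as surprising in \cite[Remark 3.7]{LZ}. We ask what lies behind it: \emph{what is the order of the contact, and which shapes realize it?} The next two theorems give the answer. We write $P_n$ for the regular $n$-gon of unit area, we set $(x_n,y_n):=(\lambda_1(P_n),T(P_n)^{-1})$, and we identify congruent sets. The Riemann zeta function is denoted by $\zeta$.

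\begin{theorem}[The upper boundary]\label{thm1}
The following properties hold.
\begin{itemize}
\item[1.] \emph{(Optimal shapes).} Let $n$ be large enough. If $\Omega\in\mathcal A$ and $\lambda_1(\Omega)=\lambda_1(P_n)$, then $T(\Omega)\ge T(P_n)$, with equality only for $\Omega=P_n$. In particular $L^+(x_n)=y_n$.
\item[2.] \emph{(Corners).} For $n$ large enough,
$$
\limsup_{x\searrow x_n}\frac{L^+(x)-y_n}{x-x_n}<\liminf_{x\nearrow x_n}\frac{L^+(x)-y_n}{x-x_n},
$$
and on $(x_{n+1},x_n)$ the graph of $L^+$ is strictly below its chord.
\item[3.] \emph{(Contact at the vertex).} As $z:=x/\lambda_1(\B)-1\searrow0$,
$$
L^+(x)=c_\B x^2\big[1-C_*z^{4/3}+O(z^{5/3})\big],\qquad C_*:=\zeta(4)\Big(\frac2{\zeta(3)}\Big)^{4/3}\approx2.134 .
$$
\end{itemize}
\end{theorem}

In particular, a regular polygon with many sides is determined among convex sets by three numbers: area, first eigenvalue and torsional rigidity.

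The second theorem concerns the problem
\begin{equation}\label{Pq}
\min\{\lambda_1(\Omega)T(\Omega)^q:\Omega\in\mathcal A\}.
\end{equation}
Van den Berg, Buttazzo and Pratelli \cite{BBP} showed that it has a solution for $0<q<1$, and that the disk is optimal for $q\le1/2$. They also showed that for $q>1/2$ the infimum becomes zero if convexity is dropped.

\begin{theorem}[Beyond the Kohler-Jobin exponent]\label{thm2}
There is a strictly decreasing sequence $q_n\to1/2$ with the following properties for all large $n$.
\begin{itemize}
\item[1.] \emph{(Minimizers).} For $q_n<q<q_{n-1}$, the only solution of \eqref{Pq} is $P_n$.
\item[2.] \emph{(Transitions).} For $q=q_n$, the solutions are exactly $P_n$ and $P_{n+1}$.
\item[3.] \emph{(Number of sides).} $\displaystyle q_n=\frac12+\frac{4\zeta(4)}{3\zeta(3)\,n}+O(n^{-2})$.
\end{itemize}
\end{theorem}

The proofs use compactness and give no explicit threshold for $n$.

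\medskip

It is conjectured in \cite[\S5.1]{LZ} that the optimal sets for $L^+$ are polygons. To our knowledge, no optimal set other than the disk had been identified, either for $L^+$ or for \eqref{Pq}. Later results bear on other parts of the diagram: see \cite{BLNP} for the reverse Kohler-Jobin inequality and \cite{De} for the sharp bounds on $\lambda_1T$. A stability estimate for \eqref{KJ} in terms of resolvents is given in \cite{Am}, and the leading term of the Kohler-Jobin deficit of $P_n$ is computed in \cite[Lemma 6.2]{GHL}.

Regular polygons are also extremal in the polygonal Faber-Krahn and Saint-Venant inequalities, the subject of the recent preprints \cite{CGHL,W,BBF,Li}. There the number of sides is prescribed, while here all convex sets compete. Even among $n$-gons those inequalities do not decide \eqref{Pq}, because $P_n$ minimizes one factor and maximizes the other.

The work closest in method is that of Cheng, Gui, Hu and Li \cite{CGHL}. They encode a polygon by a measure of exterior angles, and bound its energy $Q_3$ (see \eqref{defu}) from below when there are at most $n$ atoms. They then control the nonlinear terms by the defect in this bound, using a bootstrap and material coordinates. Our proof has the same overall scheme. However, $Q_3$ cancels out of the Kohler-Jobin deficit, and we need a sharp \emph{upper} bound for it, valid for all probability measures. We obtain it by the linear programming method (see \cite{CK}), with an auxiliary function built from the interpolation formula of \cite{Va}. We also use second variations with three points of support, as in \cite{LN,LNP}.

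The paper is organized as follows. Section \ref{sec-prel} expands the functionals near the disk in conformal coordinates, and Section \ref{sec-quad} solves the resulting quadratic problem. Theorem \ref{thm2} is proved in Section \ref{sec-min}, the main step being Proposition \ref{main}, and Theorem \ref{thm1} in Section \ref{sec-diag}. Section \ref{sec-open} lists open problems. Three explicit computations are deferred to the Appendix (Section \ref{sec-app}).

\section{Preliminaries}\label{sec-prel}

We denote by $B$ the disk of radius one, with points $z=re^{\ii\theta}$, and we put $d:=1-r$. The constants $C,c>0$ may change from line to line, and never depend on $\e$, $n$ or the shape. We set
$$
\delta_K(\Omega):=\log\frac{8\lambda_1(\Omega)^2T(\Omega)}{\pi j^4},\qquad
\delta_F(\Omega):=\log\frac{\lambda_1(\Omega)|\Omega|}{\pi j^2},\qquad
\Phi_\e:=\delta_K-\e\,\delta_F,
$$
for $0\le\e\le1$. These functionals are scale invariant, and \eqref{Pq} with $q=1/(2-\e)$ amounts to minimizing $\Phi_\e$ among bounded convex sets.

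\subsection{Convex sets and measures}
For a finite real measure $\mu$ on $\R/2\pi\Z$, let $c_k:=\int e^{-\ii k\theta}\de\mu$ and
\begin{equation}\label{defu}
Q_p(\mu):=\sum_{k\ge1}\frac{|c_k|^2}{k^p},\qquad
u_\mu(z):=-4\int\log|1-ze^{-\ii\theta'}|\de\mu(\theta')=2\sum_{k\ne0}\frac{c_k}{|k|}r^{|k|}e^{\ii k\theta}.
\end{equation}
The conformal maps $f$ of $B$ onto convex sets, with $f(0)=0$ and $f'(0)=1$, are exactly those with $f'(z)=\exp(-2\int\log(1-ze^{-\ii\theta})\de\mu)$ for a probability measure $\mu$ (see \cite[Chapters 1 and 2]{Du}). We write $\Omega_\mu:=f(B)$. Then $|f'|^2=e^{u_\mu}\ge1/16$ and $f''(0)=2c_1$.

Placing the origin at a maximum point of the conformal radius, we see that every bounded convex set is similar to some $\Omega_\mu$ with $c_1=0$ and inradius at most $1$. The uniform probability $\mu_n$ on the multiples of $2\pi/n$ gives a regular $n$-gon. For it, $c_k=1$ if $n$ divides $k$, and $c_k=0$ otherwise.

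Let $\beta=\beta(\mu)$ be the supremum norm of the harmonic conjugate of $u=u_\mu$ that vanishes at $0$. The boundary value of this conjugate is the primitive with zero mean of $2(2\pi\mu-\mathrm d\theta)$. Hence $\beta\to0$ when $\mu$ converges weakly to $\mathrm d\theta/2\pi$. Moreover $|u|\le\beta\log(2/d)$, so $\Omega_\mu$ is bounded when $\beta$ is small.

By M.~Riesz's inequality, on each circle $|z|=r$ we have $\int|u|^p\de\theta\le(Cp)^p\beta^{p-2}\int u^2\de\theta$ for $p\ge2$. Put $e_2(u):=e^u-1-u$ and $e_3(u):=e_2(u)-u^2/2$. Summing the exponential series gives, for small $\beta$,
\begin{equation}\label{riesz}
\int|e_3(u)|\de\theta\le C\beta\int u^2\de\theta,\qquad
\int e_2(u)^2\de\theta\le C\beta^2\int u^2\de\theta,\qquad
\int u^2\de\theta\le2\pi\beta^2.
\end{equation}

\subsection{Expansion near the disk}
Let $Y$ be the space of complex functions on $B$ with $\|\rho\|_Y:=\|\rho\, d\|_{L^2}<\infty$. Hardy's inequality and the embedding $W^{1,1}_0\subset L^2$, applied to $v_1v_2/d$, give
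$$
\int_B|\rho v_1|\le C\|\rho\|_Y\|\nabla v_1\|_2,\qquad
\int_B|\rho v_1v_2|\le C\|\rho\|_Y\|\nabla v_1\|_2\|\nabla v_2\|_2
$$
for $v_1,v_2\in H^1_0(B)$.

We shall need to change the angular variable. For this purpose let $g=g(\theta)$ be a complex function with mean $1$, and let
$$
\mathfrak a_g(v_1,v_2):=\int_B\big(g\,\partial_rv_1\partial_rv_2+g^{-1}r^{-2}\partial_\theta v_1\partial_\theta v_2\big).
$$
For $(g,\rho)$ near $(1,1)$ in $L^\infty\times Y$, consider the problems
$$
\mathfrak a_g(w,v)=\int_Bg\rho v,\qquad \mathfrak a_g(\varphi,v)=\lambda\int_Bg\rho\varphi v\qquad\text{for all }v\in H^1_0(B).
$$
By perturbation theory for bounded operators, $T(g,\rho):=\int g\rho w$ and the simple eigenvalue $\lambda(g,\rho)$ near $j^2$ are holomorphic functions of $(g,\rho)$. For $g=1$ and $\rho=e^{u_\mu}$ they equal $T(\Omega_\mu)$ and $\lambda_1(\Omega_\mu)$.

When $\rho=1$, the solutions are radial for every $g$. They are $w_0=(1-r^2)/4$ and $\varphi_0=J_0(jr)/(\sqrt\pi J_1(j))$. Therefore
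\begin{align*}
F(g,\rho)&:=\log\frac{8T(g,\rho)}\pi+(2-\e)\log\frac{\lambda(g,\rho)}{j^2}\\
&\phantom{:}=\int_Bg\omega(\rho-1)+F_2(g;\rho-1)+O(\|\rho-1\|_Y^3).
\end{align*}
Here $\omega:=16w_0/\pi-(2-\e)\varphi_0^2$ is radial, $|\omega|\le Cd$, and $F_2(g;\cdot)$ is a uniformly bounded quadratic form on $Y$. We define the remainder
\begin{align*}
R(g,u):={}&F(g,e^u)-\e\log\Big(1+\frac1\pi\int_Bg\,e_2(u)\Big)\\
&-\int_Bg\omega u-\frac12\int_Bg\Big(\omega-\frac\e\pi\Big)u^2-F_2(g;u).
\end{align*}
Whenever the norms below are small,
\begin{equation}\label{R}
\begin{split}
R(g,u)={}&\int_Bg\Big(\omega-\frac\e\pi\Big)e_3(u)\\
&+O\big(\|u\|_Y^3+\|u\|_Y\|e_2(u)\|_Y+\|e_2(u)\|_Y^2+\e\|e_2(u)\|_{L^1}^2\big).
\end{split}
\end{equation}
If $\Theta$ is a Lipschitz homeomorphism of the circle with $\Theta'$ near $1$, a change of variables in each term gives
\begin{equation}\label{inv}
R\big(\Theta',u(r,\Theta(\theta))\big)=R(1,u).
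\end{equation}

\begin{proposition}\label{expansion}
If $\beta=\beta(\mu)$ is small enough, then
\begin{gather}
\Phi_\e(\Omega_\mu)=4(4+\e)Q_4-4\e Q_3+4\sum_{k\ge1}\sigma(k)\frac{|c_k|^2}{k^4}+R(1,u_\mu),\label{exp}\\
|R(1,u_\mu)|\le C\beta\,(Q_4+\e Q_3).\label{Rbeta}
\end{gather}
The coefficients $\sigma(k)$ depend only on $k$ and $\e$, and
\begin{equation}\label{sigma}
4+\e+\sigma(k)\ge4/9\qquad\text{for }k\ge2.
\end{equation}
They extend smoothly to large real $k$, with $|\sigma^{(l)}(k)|\le C_lk^{-1-l}$ for all $l\ge0$.
\end{proposition}

The proof is in the Appendix.

\subsection{Regular polygons}
The measure $\mu=t\mu_n+(1-t)\mathrm d\theta/2\pi$, $0\le t\le1$, has $\beta=2\pi t/n$. Proposition \ref{expansion}, with $\e=0$ and $\e=1$, gives
\begin{equation}\label{path}
\delta_K(\Omega_\mu)=\frac{16\zeta(4)t^2}{n^4}+O(n^{-5}),\qquad
\delta_F(\Omega_\mu)=\frac{4\zeta(3)t^2}{n^3}+O(n^{-4}).
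\end{equation}
For $t=1$ we need slightly more. From now on
$$
a:=\frac{3\zeta(3)}{4\zeta(4)}=0.8329\ldots
$$

\begin{lemma}\label{slopes}
For large $n$, the sequences $\delta_F(P_n)$ and
$$
\e_n:=\frac{\delta_K(P_n)-\delta_K(P_{n+1})}{\delta_F(P_n)-\delta_F(P_{n+1})}
$$
are strictly decreasing, and $\e_n=4/(an)+O(n^{-2})$.
\end{lemma}

This is also proved in the Appendix.

\section{The quadratic problem}\label{sec-quad}

The leading part of \eqref{exp} is $16Q_4-4\e Q_3$. In this section we show that the competition between these two terms selects equal masses at equal distances.

\subsection{A sharp interpolation inequality}
Let $W(\xi):=a\xi^{-4}-|\xi|^{-3}$. We use the convention $\widehat\phi(\xi)=\int\phi(s)e^{-2\pi\ii s\xi}\de s$. The following function is constructed in the Appendix.

\begin{lemma}\label{certificate}
There is an even continuous function $\phi$, positive for $0<|s|<1$ and zero elsewhere, with $\widehat\phi(0)=\zeta(3)/2$, such that $\psi:=W-\widehat\phi$ satisfies
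$$
c\,(\xi^{-4}+\xi^{-6})\sin^2\pi\xi\le\psi(\xi)\le C(\xi^{-4}+\xi^{-6})\sin^2\pi\xi\qquad(\xi\neq0).
$$
\end{lemma}

Let $\mu$ be a probability measure and $n>0$. The substitution $\theta=2\pi s/n$ turns $n\mu$ into an $n$-periodic measure $\widetilde\mu$ on $\R$. The \emph{profile} of $\mu$ at scale $n$ is the $n$-periodic function $h$ with zero mean such that $h''=\widetilde\mu-1$. Its Fourier coefficients are $-c_k/(2\pi k/n)^2$, so
\begin{equation}\label{profile}
(2\pi)^4\int_0^nh^2=2n^5Q_4,\qquad \beta=\frac{4\pi}n\|h'\|_\infty .
\end{equation}
The profile of $\mu_n$ is the $1$-periodic function $h_*$ equal to $\frac12s(1-s)-\frac1{12}$ on $[0,1]$. We put $\bar h(s):=\int_s^{s+1}h$, and we define the \emph{defect}
$$
E_n(\mu):=2n\Big(an^4Q_4-n^3Q_3+\frac{\zeta(3)}4\Big).
$$
It vanishes for $\mu=\mu_n$.

\begin{proposition}\label{lp}
For every probability measure $\mu$ and every $n>0$,
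\begin{equation}\label{defect}
E_n(\mu)=\int_{[0,n)}(\phi*\widetilde\mu)\de\widetilde\mu+n\sum_{k\ne0}\psi(k/n)|c_k|^2 .
\end{equation}
Both terms are nonnegative, and the second is at least $c\|\bar h\|^2_{H^1(0,n)}$. Moreover
\begin{equation}\label{interp}
Q_3(\mu)\le\zeta(3)\zeta(4)^{-3/4}Q_4(\mu)^{3/4},
\end{equation}
with equality for every $\mu_n$.
\end{proposition}

\begin{proof}
By Poisson summation, the first term equals $n\sum_{k\in\Z}\widehat\phi(k/n)|c_k|^2$. This series converges absolutely, and \eqref{defect} follows from $c_0=1$. With $\xi=k/n$, the Fourier coefficients of $\bar h$ have modulus $|c_k\sin\pi\xi|/(4\pi^3|\xi|^3)$, which gives the bound on $\bar h$. Finally, if $Q_4>0$, choose the real number $n$ so that $n^4Q_4=\zeta(4)$. Then $E_n\ge0$ reads $n^3Q_3\le\zeta(3)$.
\end{proof}

\subsection{Measures with small defect}
From now on $n$ is a large integer. We say that a point $s$ is \emph{$L$-good} if, on $[s-L,s+L]$, the profile differs by at most $1/L$ from some translate of $h_*$.

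\begin{lemma}\label{good}
We have $\|h\|_{W^{1,\infty}}\le C(1+\sqrt{E_n})$. Moreover, fix $L$ and consider a sequence of measures and scales. If $E_n$ is bounded, the set of points of $[0,n]$ which are not $L$-good has bounded measure. If $E_n\to0$, this set is eventually empty.
\end{lemma}

\begin{proof}
By Proposition \ref{lp}, $\|\bar h\|_\infty\le C\sqrt{E_n}$. The difference $\bar h(s+1)-\bar h(s)$ is a weighted average of $h'$ on $[s,s+2]$, and $h''\ge-1$. Hence
$$
\bar h(s-1)-\bar h(s-2)-2\le h'(s)\le\bar h(s+1)-\bar h(s)+2 .
$$
Together with $|h-\bar h|\le\|h'\|_\infty$, this proves the first assertion.

The measure $\mathfrak e:=(\phi*\widetilde\mu)\widetilde\mu+\bar h^2\mathrm ds$ has mass at most $CE_n$ per period. We claim that, given $M$ and $L$, there is $L'$ such that $s$ is $L$-good whenever $\|h\|_{W^{1,\infty}}\le M$ and $\mathfrak e([s-L',s+L'])\le1/L'$.

If not, take counterexamples with $L'\to\infty$, translated so that $s=0$. A subsequence converges locally uniformly to some $h_\infty$, and the measures converge weakly to $\widetilde\mu_\infty=h_\infty''+1$. In the limit $\bar h_\infty=0$. So $h_\infty$ is $1$-periodic with zero mean, and $\widetilde\mu_\infty$ has unit mass per period. Also $(\phi*\widetilde\mu_\infty)\widetilde\mu_\infty=0$, so no two points of the support are at a distance in $(0,1)$. Thus $h_\infty$ is a translate of $h_*$, a contradiction.

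The claim gives the last assertion. By Chebyshev's inequality, it also bounds the measure of the exceptional set by $CL'^2E_n$.
\end{proof}

\begin{definition}\label{regular}
Suppose that $\widetilde\mu$ has an increasing sequence of atoms $(s_i)_{i\in\Z}$, each of mass at least $1/2$, with $s_{i+n}=s_i+n$. Put
$$
\eta_i:=s_{i+1}-s_i-1,\qquad b_i:=h(s_i)+\tfrac1{12},\qquad m_i:=\widetilde\mu((s_i,s_{i+1})),
$$
and $\Sigma:=\sum_{i=1}^n(\eta_i^2+b_i^2+m_i)$. We say that $\mu$ is \emph{$(\gamma,\ell)$-regular at scale $n$} if $|\eta_i|+|b_i|+m_i\le\gamma$ for all $i$, and distinct points of the support of $\widetilde\mu$ are at distance at least $\ell$.
\end{definition}

For such a measure, integrating $h''=\widetilde\mu-1$ on $(s_i,s_{i+1})$ gives
\begin{equation}\label{cell}
h(s_i+(1+\eta_i)s)=h_*(s)+\big[(1-s)b_i+sb_{i+1}+\eta_is(1-s)\big]+r_i(s)
\end{equation}
for $0\le s\le1$, where $r_i(0)=r_i(1)=0$ and $\|r_i\|_{W^{1,\infty}}\le C(\eta_i^2+m_i)$.

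\begin{lemma}\label{coercive}
Fix $\ell>0$. If $\mu$ is $(\gamma,\ell)$-regular at scale $n$ and $\gamma$ is small enough, then
$$
\Sigma\le C_\ell E_n(\mu),\qquad \Big|\int_0^n(h^2-h_*^2)\Big|\le C\Sigma .
$$
\end{lemma}

\begin{proof}
A point of the support in $(s_i,s_{i+1})$ is at a distance in $[\ell,2/3]$ from the nearest endpoint, and $\phi$ is bounded below on $[\ell,2/3]$. So \eqref{defect} gives $\sum m_i\le C_\ell E_n$.

Let $\varrho_i:=\sum_{|l-i|\le2}(\eta_l^2+b_l^2+m_l)$ and $A_i:=b_{i+1}-b_i-\eta_i/2$. For $1/8\le s\le7/8$, \eqref{cell} yields
$$
h(s_i+s)=h_*(s)+(1-s)b_i+sb_{i+1}+\tfrac12\eta_is+O(\varrho_i).
$$
Since $\bar h'(s_i+s)=h(s_{i+1}+s-\eta_i)-h(s_i+s)$, we obtain
$$
\bar h'(s_i+s)=A_i+s(A_{i+1}-A_i+\eta_{i+1})+O(\varrho_i)\qquad(\tfrac14\le s\le\tfrac34).
$$
Integrating \eqref{cell}, and using $h(s_{i+1})=-\frac1{12}+b_{i+1}$ between $s_i+1$ and $s_{i+1}$, we also get
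$$
\bar h(s_i)=b_i+\tfrac12(A_i+\eta_i)+O(\varrho_i).
$$
These two relations control successively $A_i$, $\eta_i$ and $b_i$:
$$
\sum_{i=1}^n(A_i^2+\eta_i^2+b_i^2)\le C\|\bar h\|_{H^1(0,n)}^2+C\sum_{i=1}^n\varrho_i^2\le CE_n+C\gamma\Sigma .
$$
For small $\gamma$ this proves the first estimate.

On $[0,1]$ the function $h_*$ is orthogonal to affine functions. Hence \eqref{cell} gives $\int_{s_i}^{s_{i+1}}h^2=\int_0^1h_*^2+c'\eta_i+O(\varrho_i)$, with an absolute constant $c'$. The second estimate follows because $\sum\eta_i=0$.
\end{proof}

\section{The minimizers of $\lambda_1T^q$}\label{sec-min}

This section contains the proof of Theorem \ref{thm2}. Throughout, $\e\to0$ along a sequence, and $n=n(\e)$ is an integer with
\begin{equation}\label{scale}
n\e\to4/a .
\end{equation}

\subsection{Comparison with a regular polygon}
Since $\xi^4\psi(\xi)\to a$ as $\xi\to0$, there is $\xi_0<1$ such that $\xi^4\psi(\xi)\ge0.95\,a$ for $|\xi|\le\xi_0$. Fix a smooth even cutoff $0\le\chi\le1$, supported in $[-\xi_0,\xi_0]$ and equal to $1$ near $0$. We use it to split the sum involving $\sigma$ in \eqref{exp}, multiplied by $n^4/(2\e)$.

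The low frequencies contribute
$$
S(\mu):=\frac1\e\sum_{k\ne0}\chi(k/n)\,\sigma(|k|)\,(k/n)^{-4}|c_k|^2 ,
$$
and $S(\mu_n)=0$. By \eqref{sigma} and \eqref{scale}, eventually $\sigma(k)/(n\e)\ge-0.9\,a$ for all $k\ge2$. Therefore \eqref{defect} gives
\begin{equation}\label{low}
S(\mu)\ge-\tfrac{18}{19}E_n(\mu)\qquad\text{if }c_1=0 .
\end{equation}

The high frequencies contribute $\frac1n\int_0^nh\,(\kappa*h)$, where
$$
\widehat\kappa(\xi):=(2\pi)^4\e^{-1}(1-\chi(\xi))\,\sigma(n|\xi|).
$$
By Proposition \ref{expansion}, $|\widehat\kappa^{(l)}(\xi)|\le C_l(1+|\xi|)^{-1-l}$. In particular $\widehat\kappa$ is a symbol of order $-1/2$, uniformly in $\e$. The standard kernel estimate \cite[Chapter VI, \S4]{St} then gives
\begin{equation}\label{kappa}
|s^l\kappa^{(l)}(s)|\le C_l|s|^{-1/2}(1+|s|)^{-2}\qquad(l\ge0).
\end{equation}

On $B$ we use the coordinates $z=e^{2\pi\ii(s+\ii t)/n}$, with $t>0$. Comparing Fourier coefficients shows that $u_\mu=u[h]$, where
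$$
u[h](s,t):=\frac4n\int_\R\Pi(s-s',t)\big(h(s')-h(s)\big)\de s',\qquad \Pi(s,t):=\frac{s^2-t^2}{(s^2+t^2)^2}.
$$
Indeed, $\Pi/\pi$ is the $t$-derivative of the Poisson kernel, and it has zero integral in $s$. We set
$$
N(h):=\frac1n\int_0^nh\,(\kappa*h)+\frac{n^4}{2\e}R(1,u[h]),\qquad
\vartheta:=(2\pi)^4\Big(\frac{4+\e}{n\e}-a\Big).
$$
The functional $N$ is invariant under translations of $h$ and under addition of constants, and $\vartheta\to0$. By \eqref{profile}, the expansion \eqref{exp} becomes
$$
\frac{n^4}{2\e}\Phi_\e(\Omega_\mu)=E_n(\mu)-\frac{n\zeta(3)}2+\vartheta\int_0^nh^2+S(\mu)+N(h).
$$
Suppose now that $\Omega_\mu$ minimizes $\Phi_\e$, with $c_1=0$ and $\beta$ small. Comparison with $\mu_n$ and \eqref{low} give
\begin{equation}\label{basic}
\tfrac1{19}E_n(\mu)\le|\vartheta|\,\Big|\int_0^n(h^2-h_*^2)\Big|+|N(h)-N(h_*)| .
\end{equation}

\subsection{The lower order terms}
Both estimates of this subsection rely on the following computation. Put $\Lambda(t):=\log(1+1/t)$, and let $u$ be a complex function on $B$ with
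\begin{equation}\label{layer}
|u|\le M\Lambda(t)/n ,
\end{equation}
where $M$ is fixed. For large $n$ we have $e^{|u|}\le(1+1/t)^{1/8}$. Moreover $d\le2\pi t/n$, and the area element is $(2\pi/n)^2e^{-4\pi t/n}\de s\de t$, with $0\le s<n$. Since $\Lambda(t)\le1/t$, we find
\begin{gather*}
\|u\|_Y=O(n^{-2}),\qquad\|e_2(u)\|_Y=O(n^{-7/2}),\qquad\|e_2(u)\|_{L^1}=O(n^{-3}),\\
\int_B(d+\e)|u|^pe^{|u|}=O(n^{-2-p})\qquad(p=3,4).
\end{gather*}
Hence, by \eqref{R}, uniformly for $g$ near $1$,
\begin{equation}\label{cubic}
R(g,u)=\frac16\int_Bg\Big(\omega-\frac\e\pi\Big)u^3+O(n^{-11/2})=O(n^{-5}).
\end{equation}
Condition \eqref{layer} holds for $u[h]$ with $M=C\|h\|_{W^{1,\infty}}$, because
\begin{equation}\label{kernel}
\int_\R\frac{\min(1,|s|)}{s^2+t^2}\de s\le C\Lambda(t).
\end{equation}

\begin{lemma}\label{soft}
If $E_n(\mu)$ stays bounded, then $N(h)-N(h_*)\to0$ and $\frac1n\int_0^n(h^2-h_*^2)\to0$.
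\end{lemma}

\begin{proof}
By Lemma \ref{good}, $h$ is bounded in $W^{1,\infty}$. Put $U_h:=n\,u[h]$. By \eqref{cubic},
$$
N(h)=\frac1n\int_0^nG_h+O(n^{-1/2}),\qquad
G_h(s):=h(s)(\kappa*h)(s)+\int_0^\infty\omega_n(t)U_h(s,t)^3\de t,
$$
where $\omega_n$ is independent of $h$ and $|\omega_n(t)|\le C(1+t)$. Since $|U_h|\le C\Lambda$, the functions $G_h$ are uniformly bounded.

Let $s$ be $L$-good, with $L\ge2$, and let $h_1$ be the corresponding translate of $h_*$. On $[s,s+1]$ we have $|U_h-U_{h_1}|\le C(1+1/t)/L$. By \eqref{kappa} and dominated convergence,
$$
\Big|\int_s^{s+1}G_h-\int_0^1G_{h_*}\Big|
$$
is bounded by a quantity that is independent of $\e$ and tends to $0$ as $L\to\infty$. By Lemma \ref{good}, the proportion of points which are not $L$-good tends to $0$. Averaging over $s\in[0,n]$, and letting first $\e\to0$ and then $L\to\infty$, proves the first limit. The second is proved in the same way, with $h^2$ in place of $G_h$.
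\end{proof}

The second estimate is the one that gives exact optimality. We bound the derivatives of $N$ in supremum norms, and then gain a factor $1/n$ from the symmetry of the regular polygon.

\begin{lemma}\label{hard}
If $\mu$ is $(\gamma,\ell)$-regular at scale $n$ and $\gamma$ is small enough, then
$$
|N(h)-N(h_*)|\le C(\gamma+n^{-1})\Sigma .
$$
\end{lemma}

\begin{proof}
Consider pairs $p=(\eta,v)$ of $n$-periodic functions, with $\int_0^n\eta=0$ and with norm $\|p\|:=\|\eta\|_\infty+\|v\|_{W^{1,\infty}}$. Put
$$
X(s):=s+\int_0^s\eta,\qquad H:=h_*+v,\qquad\mathcal M(p):=N(H\circ X^{-1}).
$$

\emph{Step 1: uniform bounds.} We claim that, on a ball $\|p\|<\delta$ with $\delta$ independent of $\e$, the first three derivatives of $\mathcal M$ are bounded independently of $\e$.

The first term of $N(H\circ X^{-1})$ equals
$$
\frac1n\int_0^n\!\!\int_\R\kappa(X(s)-X(s'))\,H(s)H(s')X'(s)X'(s')\de s'\de s .
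$$
Each derivative falling on $\kappa$, in a direction $\dot\eta$, produces a factor $\int_{s'}^s\dot\eta$, which is at most $|s-s'|\,\|\dot\eta\|_\infty$. The bounds for this term thus follow from \eqref{kappa}.

By \eqref{inv}, the second term equals $\frac{n^4}{2\e}R(1+\eta,\widetilde u)$, where
$$
\widetilde u(s,t):=\frac4n\int_\R\Pi(X(s)-X(s'),t)\big(H(s')-H(s)\big)X'(s')\de s'.
$$
This makes sense for complex $p$. Indeed, if $\|\eta\|_\infty\le1/4$, then $\operatorname{Re}\,(X(s)-X(s'))^2\ge\frac13(s-s')^2$, so the kernel is bounded by $C/((s-s')^2+t^2)$. By \eqref{kernel}, $\widetilde u$ satisfies \eqref{layer} with an absolute $M$. By \eqref{cubic}, the second term is a uniformly bounded holomorphic function of $p$ on a fixed complex ball. Cauchy's estimates prove the claim.

\emph{Step 2: Taylor expansion.} Translate so that $s_0=0$, and let $\eta=\eta_i$ on $(i,i+1)$. By \eqref{cell}, $N(h)=\mathcal M(p_1+p_2)$, with $p_1=(\eta,v_1)$ and $p_2=(0,v_2)$. Here $v_1(i+s)$ is the square bracket in \eqref{cell}, and $v_2(i+s)=r_i(s)$. We have
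$$
\|p_1\|+\|p_2\|\le C\gamma,\qquad\|p_1\|^2+\|p_2\|\le C\Sigma .
$$
Step 1 therefore gives
$$
N(h)-N(h_*)=\mathcal M'(0)p_1+\mathcal M'(0)p_2+\tfrac12\mathcal M''(0)[p_1,p_1]+O(\gamma\Sigma).
$$

\emph{Step 3: symmetry.} The function $\mathcal M$ is invariant under the shift $p\mapsto p(\cdot+1)$, and so are its derivatives at $0$. We treat the three terms in turn.

Since $\sum\eta_i=0$, the average of the $n$ shifts of $p_1$ has the form $(0,\text{constant})$. Hence $\mathcal M'(0)p_1=0$.

Next, $p_2$ is a sum of $n$ pieces, each supported in one cell per period. The $n$ shifts of a piece lie in different cells, so their sum has the same norm as the piece. Thus
$$
|\mathcal M'(0)p_2|\le\frac Cn\sum_{i=1}^n\|r_i\|_{W^{1,\infty}}\le\frac Cn\Sigma .
$$

Finally, $p_1$ is a linear function of the periodic sequence $\mathbf z=(\eta_i,b_i)_i$. Write $\mathbf z=\sum_{0\le k\le n/2}\mathbf z^k$, where $\mathbf z^k$ is the real Fourier component of frequency $\pm k$. These components are orthogonal for every shift invariant bilinear form. Each satisfies $\|\mathbf z^k\|_{\ell^\infty}^2\le\frac2n\|\mathbf z^k\|_{\ell^2}^2$, with the $\ell^2$ norm taken over one period. Consequently
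$$
|\mathcal M''(0)[p_1,p_1]|\le C\sum_k\|\mathbf z^k\|_{\ell^\infty}^2\le\frac Cn\|\mathbf z\|^2_{\ell^2}\le\frac Cn\Sigma .
$$
This proves the lemma.
\end{proof}

\subsection{Identification of the minimizers}

\begin{proposition}\label{main}
For $\e>0$ small enough, every minimizer of $\Phi_\e$ among bounded convex sets is a regular polygon. Its number of sides is $(1+o(1))\,4/(a\e)$.
\end{proposition}

\begin{proof}
Take any sequence $\e\to0$ and corresponding minimizers. Represent them as $\Omega_\mu$, with $c_1=0$ and inradius at most $1$.

\emph{Step 1: convergence to the disk.} Comparison with the disk gives $\Phi_\e\le0$. On $\mathcal A$ we have $\Phi_\e=\log(\lambda_1T)+(1-\e)\log\lambda_1+O(1)$. So, by \eqref{RP}, the minimizers rescaled to unit area have bounded $\lambda_1$. Up to translations such sets are precompact in the Hausdorff metric, and area, $\lambda_1$ and $T$ pass to the limit \cite[Lemma 2.1]{LZ}. Since $\delta_K\le\e\delta_F\to0$, every limit is a disk.

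The bound on the inradius now gives $\limsup|\Omega_\mu|\le\pi$, whence $\int_B|f'-1|^2=|\Omega_\mu|-\pi\to0$. Thus $c_k\to0$ for each $k\ne0$, and so $\beta\to0$. Proposition \ref{expansion} then gives
$$
0\ge\Phi_\e\ge\tfrac{16}9Q_4-4\e Q_3-o(1)(Q_4+\e Q_3).
$$
Combining this with \eqref{interp}, we get
\begin{equation}\label{apriori}
Q_4\le C\e^4,\qquad Q_3\le C\e^3 .
\end{equation}

\emph{Step 2: the defect tends to zero.} Take $n:=\lfloor4/(a\e)\rfloor$, so that $\vartheta=O(1/n)$. By \eqref{profile} and \eqref{apriori}, $\int_0^nh^2\le Cn$. By \eqref{kappa} and \eqref{Rbeta}, $|N(h)|\le C(1+n\beta)$, and likewise $|N(h_*)|\le C$. Now \eqref{basic}, \eqref{profile} and Lemma \ref{good} give
$$
E_n\le C(1+\|h'\|_\infty)\le C(1+\sqrt{E_n}).
$$
So $E_n$ is bounded. Inserting Lemma \ref{soft} in \eqref{basic}, we conclude that $E_n\to0$.

By Lemma \ref{good}, every sequence of translates of the profiles has a subsequence converging locally uniformly to a translate of $h_*$. The corresponding measures converge weakly to a translate of $\sum_{i\in\Z}\delta_i$. In particular, for small $\e$, every interval of length $2$ meets the support of $\widetilde\mu$.

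\emph{Step 3: the second variation.} We claim that
\begin{equation}\label{second}
\e\,Q_3(\nu)\le C\,Q_4(\nu)
\end{equation}
for every real measure $\nu$ with zero total mass and bounded density with respect to $\mu$.

For small $|\alpha|$, the measure $\mu+\alpha\nu$ is a probability with small $\beta$, so $\Omega_{\mu+\alpha\nu}$ is a competitor. Its weight is $\rho e^{\alpha\dot u}$, where $\rho:=e^{u_\mu}$ and $\dot u:=u_\nu$. Since $u_\mu$ satisfies \eqref{layer},
\begin{equation}\label{rho}
\tfrac1{16}\le\rho\le C(1+\e/d)^{1/8}.
\end{equation}
As $\dot u$ grows at most logarithmically at $\partial B$, the weight depends smoothly on $\alpha$ in $L^4(B)$.

The derivative of $F(1,\cdot)$ at $\rho$ is represented by the function $2w/T-(2-\e)\varphi^2$, where $-\Delta w=\rho$, $-\Delta\varphi=\lambda\rho\varphi$ and $\int\rho\varphi^2=1$. By \eqref{rho} and the Sobolev embedding, both right-hand sides are bounded in $L^3$. Hence $w$ and $\varphi$ are bounded in $C^1(\overline B)$, and $|w|+|\varphi|\le Cd$. The second derivative of $F$ is bounded on $Y$, and $\rho\,d\le C$. Therefore
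$$
\frac{\mathrm d^2}{\mathrm d\alpha^2}\Big|_{\alpha=0}F(1,\rho e^{\alpha\dot u})\le C\int_Bd\,\rho\,\dot u^2+C\|\rho\dot u\|_Y^2\le C_0\int_Bd\,\rho\,\dot u^2 .
$$
On the other hand, $\int_B\dot u=0$, and $\|\rho-1\|_{L^2}\to0$ by \eqref{riesz}. So, for small $\e$,
$$
\frac{\mathrm d^2}{\mathrm d\alpha^2}\Big|_{\alpha=0}\log\int_B\rho e^{\alpha\dot u}
=\frac{\int\rho\dot u^2}{\int\rho}-\Big(\frac{\int(\rho-1)\dot u}{\int\rho}\Big)^2\ge\frac14\int_B\rho\dot u^2 .
$$
Minimality gives $\e\int\rho\dot u^2\le4C_0\int d\,\rho\,\dot u^2$. The region $d<\e/(8C_0)$ can be absorbed in the left-hand side, and elsewhere $\rho\le C$ by \eqref{rho}. Thus $\e\int\dot u^2\le C\int d\,\dot u^2$, which is \eqref{second}.

\emph{Step 4: the support is separated.} Every finite combination of Dirac masses on the support of $\mu$, with zero total mass, is a weak limit of measures as in Step 3 with bounded total variations. So it satisfies \eqref{second}.

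Let $s_1<s_2$ be points of the support of $\widetilde\mu$ with $s_2-s_1\le1$. By Step 2 there is a third point $s_3\in[s_2+1,s_2+3]$ of the support. Let $v$ be the $n$-periodic extension of the piecewise affine hat function with support $[s_1,s_3]$ and peak $v(s_2)=1$. Applied to $v''$, \eqref{second} says that $\sum|k/n||\widehat v_k|^2\le C\sum|\widehat v_k|^2$. Equivalently,
$$
\int_0^n\!\!\int_\R\frac{|v(s)-v(s')|^2}{|s-s'|^2}\de s'\de s\le C\int_0^nv^2\le C .
$$
Now $v=0$ on $[s_1-1,s_1]$ and $v\ge1/2$ on $[s_2,s_2+1/2]$. So the left-hand side is at least $c\log\frac1{s_2-s_1}-C$. Hence $s_2-s_1\ge2\ell$, for a constant $\ell>0$ independent of $\e$.

\emph{Step 5: conclusion.} List in increasing order the atoms of $\widetilde\mu$ with mass at least $1/2$. By Steps 2 and 4, the following limits hold uniformly along the list: the masses and the gaps tend to $1$, the values of $h$ tend to $-1/12$, and the mass strictly between two consecutive atoms tends to $0$.

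Let $n'$ be the number of these atoms in a period; then $n'/n\to1$. Passing from scale $n$ to scale $n'$ multiplies lengths and masses by $n'/n$, and the profile by $(n'/n)^2$. Hence $\mu$ is $(\gamma,\ell)$-regular at scale $n'$, with $\gamma\to0$.

The scale $n'$ also satisfies \eqref{scale}. At this scale, \eqref{basic} and Lemmas \ref{coercive} and \ref{hard} give
$$
\Sigma\le CE_{n'}(\mu)\le C\big(|\vartheta|+\gamma+1/n'\big)\Sigma=o(1)\,\Sigma .
$$
Thus $\Sigma=0$ for small $\e$. By \eqref{cell} the profile is a translate of $h_*$, that is, $\mu$ is a rotation of $\mu_{n'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Minimizers exist by \cite[Theorem 4.4]{BBP}. For small $\e$, Proposition \ref{main} shows that they are among the polygons $P_m$ with $m$ so large that Lemma \ref{slopes} applies. For such $m$,
$$
\Phi_\e(P_m)-\Phi_\e(P_{m+1})=(\e_m-\e)\big(\delta_F(P_m)-\delta_F(P_{m+1})\big)
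$$
has the sign of $\e_m-\e$. So the minimum is attained only at $m=n$ if $\e_n<\e<\e_{n-1}$, and exactly at $m=n,n+1$ if $\e=\e_n$. The three statements follow with $q_n:=1/(2-\e_n)$.
\end{proof}

\section{The diagram $\mathcal D$}\label{sec-diag}

\begin{proof}[Proof of Theorem \ref{thm1}]
Statement 1 follows from statement 1 of Theorem \ref{thm2}. That theorem also gives, for large $n$,
\begin{equation}\label{barrier}
L^+(x)\le y_n(x/x_n)^{2-\e}\qquad\text{for all }x\ge\lambda_1(\B)\text{ and }\e\in[\e_n,\e_{n-1}],
\end{equation}
with equality at $x_n$. Hence the upper limit in statement 2 is at most $(2-\e_{n-1})y_n/x_n$, while the lower limit is at least the larger number $(2-\e_n)y_n/x_n$. For $\e=\e_n$, the right-hand side of \eqref{barrier} is strictly convex and agrees with $L^+$ at $x_{n+1}$ and $x_n$. This completes statement 2.

For statement 3, let $x\in[x_{n+1},x_n]$ and put
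$$
K(x):=\log\frac{c_\B x^2}{L^+(x)}=\min\{\delta_K(\Omega):\Omega\in\mathcal A,\ \lambda_1(\Omega)=x\}.
$$
Since $P_{n+1}$ minimizes $\Phi_{\e_n}$ and $x\ge x_{n+1}$, we have $K(x)\ge\delta_K(P_{n+1})$. Along the path in \eqref{path}, $\delta_F$ varies continuously from $0$ to $\delta_F(P_n)$. So one set of the path, rescaled to unit area, is admissible for $K(x)$. By \eqref{path}, these two bounds give
$$
K(x)=16\zeta(4)n^{-4}\big(1+O(1/n)\big),\qquad\text{while}\qquad z=4\zeta(3)n^{-3}\big(1+O(1/n)\big).
$$
Eliminating $n$, we obtain $K(x)=C_*z^{4/3}+O(z^{5/3})$.
\end{proof}

\begin{remark}
In \cite{LZ} the slope $\gamma^+=16/j^2$ of $L^+$ at the vertex is characterized as the value of $\gamma$ below which the disk stops being a local maximizer of $F_\gamma=T^{-1}-\gamma\lambda_1$. Theorem \ref{thm1} tells what replaces the disk. Fix $n_0$ large. For every $\gamma<\gamma^+$, all maximizers of $F_\gamma$ in $\{\Omega\in\mathcal A:\lambda_1(\Omega)\le x_{n_0}\}$ are regular polygons. Indeed, statement 3 excludes the disk, statement 2 excludes the intervals $(x_{n+1},x_n)$, and statement 1 identifies the optimal set at each $x_n$.
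\end{remark}

\section{Open problems}\label{sec-open}

\subsection{Few sides}
Proposition \ref{lp} is exact for every $n$, whereas our control of the nonlinear terms requires $n$ to be large.
\begin{center}
{\bf Open problem 1:} is $L^+(x_n)=y_n$ for every $n\ge3$?
\end{center}

\subsection{Between two corners}
The arcs of $L^+$ over the intervals $(x_{n+1},x_n)$ contain no solution of \eqref{Pq}, so our method does not identify their shapes.
\begin{center}
{\bf Open problem 2:} describe how the optimal sets pass from $P_n$ to $P_{n+1}$.
\end{center}

\subsection{Higher dimensions}
In $\R^N$ the Kohler-Jobin exponent is $2/(N+2)$. For $N=3$, our result suggests that just beyond it the minimizers are polyhedra whose many vertices form a locally periodic pattern.
\begin{center}
{\bf Open problem 3:} find the order and the constant of contact for $N\ge3$.
\end{center}

\section{Appendix}\label{sec-app}

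\begin{proof}[Proof of Proposition \ref{expansion}]
Let $u=u_\mu$. We have $\int_Bu^2\le CQ_3$ and $\|u\|_Y^2\le\int_Bd\,u^2\le CQ_4$. So \eqref{Rbeta} follows from \eqref{R} and \eqref{riesz}. Since $u$ has zero mean on circles,
$$
\Phi_\e(\Omega_\mu)-R(1,u)=\frac12\int_B\Big(\omega-\frac\e\pi\Big)u^2+F_2(1;u).
$$
This quadratic form is continuous on $L^2(B)$ and rotation invariant, hence diagonal in the $c_k$. It suffices to take $u=r^k\cos k\theta$, which corresponds to $c_k=k/4$, and to compute the coefficients of $\alpha^2$ for the weight $e^{\alpha u}$.

For the logarithm of the area, the coefficient is $\frac1{2\pi}\int u^2=\frac1{4(k+1)}$.

For $\log T$, we use $(-\Delta)^{-1}u=w_0u/(k+1)$. The coefficient is
$$
\frac8\pi\Big(1+\frac1{k+1}\Big)\int_Bw_0u^2=\frac1{(k+1)^2}.
$$

For $\log\lambda$, the coefficient is $-\frac12\int u^2\varphi_0^2-\int u\varphi_0\varphi_1$, where
$$
\varphi_1=\frac{\cos k\theta}{2(k+1)}\Big(r^{k+1}\varphi_0'(r)-\varphi_0'(1)\frac{J_k(jr)}{J_k(j)}\Big)
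$$
solves $(-\Delta-j^2)\varphi_1=j^2u\varphi_0$ and vanishes on $\partial B$. After an integration by parts, the first summand of $\varphi_1$ cancels the term $\frac12\int u^2\varphi_0^2$. For the second we use
$$
\int_0^1r^{k+1}J_0(jr)J_k(jr)\de r=\frac{J_1(j)J_{k+1}(j)}{2(k+1)}.
$$
The coefficient is therefore $-\tau_k/(4(k+1)^2)$, where $\tau_k:=jJ_{k+1}(j)/J_k(j)$. These values agree with the second shape derivatives in \cite[Proposition 2.7]{LZ}.

The quadratic form is thus
$$
4\sum_{k\ge1}\frac{4-(2-\e)\tau_k-\e(k+1)}{k^2(k+1)^2}\,|c_k|^2 ,
$$
which gives \eqref{exp} with
$$
\sigma(k)=\frac{k^2}{(k+1)^2}\big(4-(2-\e)\tau_k\big)-4-\frac\e{k+1}.
$$
The power series of $J_k$ shows that $\Gamma(k+1)(2/j)^kJ_k(j)=1+O(1/|k|)$ for complex $k$ with $\operatorname{Re}k>0$. So $\tau_k$ and $\sigma(k)$ are holomorphic and $O(1/|k|)$ in a right half-plane, and Cauchy's estimates bound the derivatives. Finally, $\tau_k=j^2/(2k+2-\tau_{k+1})$ and $j^2<6$. Downward induction from large $k$ gives $0<\tau_k<3/2$ for all $k\ge2$, and \eqref{sigma} follows.
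\end{proof}

\begin{proof}[Proof of Lemma \ref{slopes}]
By \cite{BGMR}, $\lambda_1(P_n)$ has a complete asymptotic expansion in powers of $1/n$. We check the same for $T(P_n)$; its first terms are computed in \cite{GHLZ}.

With $t=1/n$, the conformal map of $\mu_n$ is $\sum_{k\ge0}\alpha_kz^{nk+1}$, where $\alpha_0=1$ and
$$
\alpha_k=\frac t{k+t}\,\frac{2t(2t+1)\cdots(2t+k-1)}{k!}\qquad(k\ge1).
$$
The classical coefficient formulas for area and torsion \cite{PS} give
\begin{align*}
|\Omega_{\mu_n}|&=\pi\sum_{k\ge0}(1+k/t)\,\alpha_k^2,\\
T(\Omega_{\mu_n})&=\frac\pi8\sum_{k_1+k_2=k_3+k_4}\Big(1+\frac{\min_ik_i}t\Big)\alpha_{k_1}\alpha_{k_2}\alpha_{k_3}\alpha_{k_4}.
\end{align*}
For complex $|t|\le1/4$ and $k\ge1$ we have $|\alpha_k|\le C|t|^2k^{-3/2}$. Also $\min_ik_i\le(k_1k_2k_3k_4)^{1/4}$. So both series are holomorphic near $t=0$, and the same holds for $T(P_n)=T(\Omega_{\mu_n})/|\Omega_{\mu_n}|^2$.

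Thus $\delta_K(P_n)$ and $\delta_F(P_n)$ have complete expansions, whose leading terms are given by \eqref{path}. The numerator and denominator of $\e_n$ then have complete expansions starting with $64\zeta(4)n^{-5}$ and $12\zeta(3)n^{-4}$. Hence $\e_n=\frac4an^{-1}+c'n^{-2}+O(n^{-3})$ for some $c'\in\R$, and $\e_{n-1}-\e_n=\frac4an^{-2}+O(n^{-3})>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{certificate}]
The choice of $a$ gives
\begin{equation}\label{sums}
\sum_{k\ge1}kW'(k)=3\zeta(3)-4a\zeta(4)=0,\qquad-2\sum_{k\ge1}W(k)=\frac{\zeta(3)}2 .
\end{equation}
Also $W(k)<0$ for $k\ge1$, and $W'(k)>0$ for $k\ge2$. Let $\phi$ be even, zero outside $[-1,1]$, and given on $[0,1]$ by
$$
\phi(s):=-2(1-s)\sum_{k\ge1}W(k)(1-\cos2\pi ks)-\frac1\pi\sum_{k\ge1}W'(k)\sin2\pi ks .
$$
It is continuous and vanishes at $0$ and $\pm1$.

\emph{Step 1: the sign of $\phi$.} The first term is positive on $(0,1)$. By \eqref{sums}, the second equals
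$$
\frac1\pi\sum_{k\ge2}W'(k)\,(k\sin2\pi s-\sin2\pi ks),
$$
which is nonnegative on $[0,1/2]$. So $\phi>0$ on $(0,1/2]$.

For the other half, put $\theta=2\pi s\in(0,\pi]$ and $V_p(\theta):=\sum_{k\ge1}k^{-p}(1-\cos k\theta)$. Then
$$
Z(\theta):=\pi\phi(1-s)=\theta(V_3-aV_4)-\int_0^\theta(3V_3-4aV_4).
$$
We have $V_3''=-\log(2\sin\frac\theta2)$ and $V_4''=\frac{\pi^2}6-\frac{\pi\theta}2+\frac{\theta^2}4$. Hence $Z$, $Z'$ and $Z''$ vanish at $0^+$, and
$$
Z'''=a\Big(\frac{\pi^2}6-\frac{\theta^2}4\Big)-\frac\theta2\cot\frac\theta2\ge a\Big(\frac{\pi^2}6-\frac{\theta^2}4\Big)-1 .
$$
Integrating three times gives $Z\ge\frac{\theta^3}6\big(a\pi^2(\frac16-\frac1{40})-1\big)>0$.

\emph{Step 2: the sign of $\psi$.} The functions $1-|s|$ and $-\operatorname{sgn}(s)/(2\pi\ii)$ on $[-1,1]$ have Fourier transforms $\sin^2(\pi\xi)/(\pi^2\xi^2)$ and $\sin^2(\pi\xi)/(\pi^2\xi)$. Termwise integration gives
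$$
\widehat\phi(\xi)=\frac{\sin^2\pi\xi}{\pi^2}\Big[\frac{\zeta(3)}{2\xi^2}+\sum_{k\ne0}\Big(\frac{W(k)}{(\xi-k)^2}+\frac{W'(k)}{\xi-k}\Big)\Big].
$$
In particular $\widehat\phi(0)=\zeta(3)/2$. For $\xi>0$ and $k\ge1$, reduction to a common denominator shows that
\begin{multline*}
\frac{W(\xi)-W(k)-W'(k)(\xi-k)}{(\xi-k)^2}+\frac{W(\xi)-W(k)+W'(k)(\xi+k)}{(\xi+k)^2}\\
+\frac{2W(k)+2kW'(k)}{\xi^2}=\frac{2a}{k^2\xi^4}-\frac2{\xi^3(\xi+k)^2}.
\end{multline*}
We sum over $k\ge1$, using \eqref{sums} and $\pi^2/\sin^2\pi\xi=\sum_{k\in\Z}(\xi-k)^{-2}$. The result is
$$
\psi(\xi)=\frac{\sin^2\pi\xi}{\pi^2\xi^4}\Big[\frac a{\xi^2}-\frac1\xi+\frac{a\pi^2}3-2\xi\sum_{k\ge1}\frac1{(\xi+k)^2}\Big].
$$
The upper bound on $\psi$ is immediate. For the lower bound, the last sum is at most $1/\xi$, and $1/\xi\le\frac12(1+\xi^{-2})$. So the bracket is at least
$$
\Big(a-\frac12\Big)\xi^{-2}+\frac{a\pi^2}3-\frac52\ge\frac15\big(1+\xi^{-2}\big),
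$$
which completes the proof.
\end{proof}

\end{document}
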